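# A Free Lunch for Hierarchical Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that small VC dimension suffices for generalization far outside the training domain. Let $\mathcal H$ be any class on $\{0,1\}^n$ that has VC dimension $d$ and is closed under negating input bits. Consider any hierarchy in which flipping one bit changes the level of an input by at most one. After about $\sqrt{2n\ln d}$ levels, one fixed learner predicts a typical target accurately under any given test distribution. This threshold is optimal, including its constant. More generally, any training region of density $2^{-K}$ suffices once it is widened by about $\sqrt{K\log d}+\log d$ bit flips, up to factors of $\log n$. The proofs rest on a Harnack-type inequality for the optimal extrapolation error.

## 1 Introduction

Statistical learning theory controls generalization by a single number. If training and test inputs share a distribution, then $d/\varepsilon$ examples give expected error $\varepsilon$ for every class of VC dimension $d$ (Haussler et al., 1994). Nothing else about the class matters.

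Outside the training domain, such a theorem appears to be ruled out. Domain adaptation fails without assumptions linking the two distributions (Ben-David et al., 2010). C. Yang et al. (2026) recently sharpened this point in a model where labels are revealed along a hierarchy of growing regions. Any three binary hypotheses contain a pair that agrees on a large set, and a hierarchy may reveal that set first. They conclude that guarantees must depend jointly on the class and the hierarchy.

This leaves open how closely the two must be matched. Known positive results exploit special features of a class, such as low degree, low sensitivity, or few states. The question of this paper is whether there is a condition on the hierarchy alone under which *every* class of small VC dimension extrapolates.

On the Boolean cube there is such a condition, provided that we ask about typical targets. Call a hierarchy *Lipschitz* if flipping one bit changes the level of an input by at most one. Start from a worst-case target and negate a random subset of its variables. This randomizes only which value of each feature is called $0$. Then, for every Lipschitz hierarchy and every test distribution,

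$$\sqrt{2n\ln(8d/\varepsilon)}+2$$

levels give expected error $\varepsilon$. The leading term $\sqrt{2n\ln d}$ is optimal (Theorem 2).

For example, order the inputs by their number of ones, and take any polynomial-size class of circuits or ReLU networks that is closed under negating inputs. Labels on inputs with $O(\sqrt{n\log n})$ ones then suffice to predict a typical target at any given input. The observed region is a $2^{-(1-o(1))n}$ fraction of the domain, and the test input may be at distance $(1-o(1))n$ from all of it. We assume no margin, smoothness, or overlap of supports.

Larger regions need far less room. Any set containing one percent of the cube suffices after it is widened by $O(\log n\cdot\log(d/\varepsilon))$ flips (Theorem 5). Covering most of the cube can take order $\sqrt n$ flips.

The mechanism is retraining. To label a distant input, the learner samples a subcube through it, labels the sample recursively, and runs an ordinary PAC learner. That learner is not told where the observed region lies, so the distant input looks to it like one more random example. The resulting inequality (Theorem 3) reduces extrapolation to a question about averages over subcubes.

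**Organization.** Sections 2 and 3 give the model and the sharp threshold. Section 4 treats arbitrary observed regions. Section 5 specializes to length generalization and compares earlier work. Section 6 gives lower bounds, and Section 7 considers sampled data and other input spaces. Full proofs are in the appendices.

## 2 Domain Generalization for Typical Targets

### 2.1 Setup

Let $\Omega=\{0,1\}^n$, with Hamming distance $\operatorname{dist}$ and Hamming weight $|x|$. For $S\subseteq\Omega$, write $S^{+k}=\{x:\operatorname{dist}(x,S)\le k\}$. A *subcube* $C$ fixes some coordinates and leaves $\dim C$ coordinates free. We write $\operatorname{avg}_C$ for the uniform average over $C$.

Throughout, $\mathcal H\subseteq\{0,1\}^\Omega$ is nonempty and has VC dimension at most $d$, where $d\ge1$. Following C. Yang et al. (2026), a *hierarchy* $\bar{\mathcal X}$ is a chain $\emptyset=\mathcal X_0\subsetneq\mathcal X_1\subsetneq\cdots$ that reaches $\Omega$ and then stays there. A *learner* $A$ maps a labeled set $f|_{\mathcal X}$ to a predictor on $\Omega$. It may depend on $\mathcal H$, but it is not given the hierarchy. The error of $h$ under a distribution $P$ is $L_{P,f}(h)=P(h\ne f)$.

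**Definition 1 (Lipschitz hierarchy).** A hierarchy is *Lipschitz* if $\mathcal X_t^{+1}\subseteq\mathcal X_{t+1}$ for every $t\ge1$.

The basic example is the *weight hierarchy* $\mathcal X_t=\{x:|x|\le t-1\}$. Others order strings by Hamming distance to a corpus, or order graphs by chromatic number or treewidth.

**Definition 2 (Symmetric class).** For a *mask* $z\in\Omega$, let $f^z(x)=f(x\oplus z)$. The class $\mathcal H$ is *symmetric* if $f^z\in\mathcal H$ for all $f\in\mathcal H$ and $z\in\Omega$.

Halfspaces, decision trees, DNFs, circuits over literals, and fully connected networks of a given size are all symmetric. Unless stated otherwise, $z$ is uniformly random.

### 2.2 The Learning Goal

We keep the worst case over test distributions and over $f$, and average only over the mask.

**Definition 3 (Typical-target domain complexity).** For $\varepsilon\in(0,1)$, let

$$N^{\bar{\mathcal X}}_{A,\varepsilon}(f):=\min\Big\{i\ge1:\ \forall t\ge i\ \ \forall P,\quad \mathbb E_z\,L_{P,f^z}\big(A(f^z|_{\mathcal X_t})\big)\le\varepsilon\Big\}.$$

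From this level on, for each $P$, all but a $\sqrt\varepsilon$ fraction of the masks give error at most $\sqrt\varepsilon$.

The analysis uses a related quantity that does not refer to a learner and does not require symmetry. A *rule* for a point $x$ receives $z$ and $f^z|_{\mathcal X}$, and returns a randomized guess of $f^z(x)$. Equivalently, the target stays fixed while the region and the test point are translated together by $z$.

**Definition 4 (Optimal extrapolation error).** For $\mathcal X\subseteq\Omega$ and $x\in\Omega$, let

$$e_{\mathcal X}(x):=\min_{\text{rules}}\ \max_{f\in\mathcal H}\ \Pr\big[\text{guess}\ne f^z(x)\big].$$

The minimum exists by compactness, and $e_{\mathcal X}$ vanishes on $\mathcal X$. For symmetric classes, knowing the mask is unnecessary.

**Proposition 1 (From rules to learners).** *Let $\mathcal H$ be symmetric.*

1. *There is a deterministic learner $A$ such that $\Pr_z[A(f^z|_{\mathcal X})(x)\ne f^z(x)]\le 2e_{\mathcal X}(x)$ for all $\mathcal X$, $x$, and $f\in\mathcal H$.*
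2. *Suppose the target is drawn from a prior on $\mathcal H$ that is invariant under masks. Then a sample from the posterior given the labels on $\mathcal X$ errs at $x$ with probability at most $2e_{\mathcal X}(x)$.*

## 3 A Sharp Threshold for Domain Generalization

### 3.1 Hierarchy-Uniform Generalization

**Theorem 2 (Free lunch).** *For every symmetric class $\mathcal H$ of VC dimension at most $d$, there is a learner $A$ such that, for every Lipschitz hierarchy $\bar{\mathcal X}$, every $f\in\mathcal H$, and every $\varepsilon\in(0,1)$,*

$$N^{\bar{\mathcal X}}_{A,\varepsilon}(f)\le 1+\Big\lceil\sqrt{2n\ln(8d/\varepsilon)}\Big\rceil .$$

*Conversely, fix $\varepsilon<1/2$, and let $n\to\infty$ with $d\ge2n$ and $\ln d=o(n)$. There are symmetric classes of VC dimension at most $d$ such that, along the weight hierarchy, every learner $A$ has some $f$ with*

$$N^{\bar{\mathcal X}}_{A,\varepsilon}(f)\ge(1-o(1))\sqrt{2n\ln d}.$$

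The learner and the level are both chosen before the hierarchy, the target, and the test distribution.

The logarithmic dependence on $d$ is what makes the theorem useful. By concentration of measure, a randomly centered ball of radius $k$ misses a fixed set of constant density with probability $e^{-\Omega(k^2/n)}$. A union bound over $2^d$ hypotheses would therefore require $k$ of order $\sqrt{nd}$. That says nothing once $d\ge n$.

### 3.2 A Harnack Inequality

The main tool bounds the largest error on a subcube in terms of the average error.

**Theorem 3 (Harnack inequality).** *For every class of VC dimension at most $d$, every $\mathcal X\subseteq\Omega$, and every subcube $C$,*

$$\max_{x\in C}e_{\mathcal X}(x)\le2\sqrt{d\cdot\operatorname{avg}_C e_{\mathcal X}}.$$

*Proof sketch.* Draw $m$ random points of $C$ and guess their labels optimally. All guesses are right except with probability $m\cdot\operatorname{avg}_Ce_{\mathcal X}$. Given only the set $C\oplus z$, the point $x\oplus z$ is uniform in it. So a PAC learner trained on the correctly labeled translated sample errs there with probability at most $d/(m+1)$. Balance the two terms. ∎

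Repeated training on one's own predictions is familiar from gradual domain adaptation (Kumar et al., 2020), where the analysis needs margins and small shifts. Random subcubes are also a standard device in local correction (Amireddy et al., 2024), where the analysis uses the algebra of the code. Here the only property of $\mathcal H$ that enters is its in-distribution learning curve.

### 3.3 Extrapolation from a Ball

**Theorem 4 (Balls).** *Suppose $\mathcal X\supseteq\{c\}^{+k}$ for an integer $k\ge1$, and let $R=\operatorname{dist}(x,c)$. For every $\theta>0$,*

$$e_{\mathcal X}(x)\le4d\,\exp(-\theta k)\,(\cosh\theta)^R .$$

*In particular, $e_{\mathcal X}(x)\le 4d\exp(-k^2/2R)$ for $x\ne c$.*

*Proof sketch.* The bound is trivial for very large $\theta$. Apply Theorem 3 to the subcube spanned by $c$ and $x$. The identity $(1+\cosh2\theta)/2=\cosh^2\theta$ then turns the bound for $2\theta$ into the bound for $\theta$, with no loss. ∎

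Level $k+1$ of a Lipschitz hierarchy contains a ball of radius $k$, so this gives the upper bound in Theorem 2.

For a class with two hypotheses and $R=n$, the masks on which they agree on the ball but differ at $x$ form a set of diameter less than $n-k$. That case therefore follows from the diameter theorem of Kleitman (1966). Theorem 4 says that an entire VC class costs only a factor of order $d$ in the resulting tail bound.

## 4 Size-Stratified Domain Complexity

A Lipschitz hierarchy may start from a single point, and Theorem 2 pays for that possibility. We now ask how much is gained when some level is already large. No assumption is made about its shape.

**Theorem 5 (Arbitrary regions).** *Let $S\subseteq\Omega$ have $|S|=2^{n-K}$, where $K\in[0,n]$ is real. Suppose $\mathcal X\supseteq S^{+k}$ for an integer $k\ge1$. Then, for every $x\in\Omega$,*

$$e_{\mathcal X}(x)\le4d\exp\left(-\frac{k^2}{12\,(K+k)\,\log_2\!\big(2+\frac n{K+k}\big)}\right).$$

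**Corollary 6.** *Let $\mathcal H$ be symmetric, and put $\lambda=12\log_2(n+2)\ln(8d/\varepsilon)$. For every Lipschitz hierarchy, every $f\in\mathcal H$, and every $t\ge1$, the learner of Proposition 1 satisfies*

$$N^{\bar{\mathcal X}}_{A,\varepsilon}(f)\le t+\left\lceil\lambda+\sqrt{\lambda\log_2\big(2^n/|\mathcal X_t|\big)}\right\rceil .$$

Covering most of the cube can require widening $S$ by order $\sqrt{Kn}$. For learning, $n$ is replaced by $\log n\cdot\log d$.

**Dense subcubes.** To apply Theorem 3, we need subcubes that lead from an arbitrary point toward $S$. For $\psi:\{0,1\}^r\to[0,\infty)$ and $p\in(0,1)$, define

$$M_p\psi(y):=\max_{C\ni y}\ (1-p)^{\dim C}\operatorname{avg}_C\psi .$$

This is large when $y$ lies in a small subcube on which $\psi$ has a large average.

**Lemma 7.** *If $\operatorname{avg}\psi>0$, then*

$$\operatorname{avg}\frac1{M_p\psi}\le\frac1{(1-p^2)^r\,\operatorname{avg}\psi}.$$

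The proof uses the induction on coordinates of Talagrand (1995). The right side has the same form as $1/M_p\psi$, with $p^2$ in place of $p$. The lemma can therefore be iterated, and $O(\log\log n)$ rounds of retraining reach the whole cube.

**Example (Nesting depth).** Read $x$ as a string of brackets, and let $h(x)=\max_i|\sum_{j\le i}(-1)^{x_j}|$ be its largest prefix imbalance. The levels $\mathcal X_t=\{h\le2t\}$ form a Lipschitz hierarchy. A simple random walk stays in $[-2t,2t]$ for $n$ steps with probability at least $\cos^n(\pi/(4t+2))$, so $\log_2(2^n/|\mathcal X_t|)=O(n/t^2)$. Corollary 6 gives $N=O((n\lambda)^{1/4}+\lambda)$. For polynomial $d$, training to depth roughly $n^{1/4}$ thus extends to every depth up to $n$.

## 5 Length Generalization on the Cube

Abbe et al. (2023) model length generalization by the weight hierarchy: the length of an input is its number of non-blank positions. Here the guarantee holds for a familiar learner.

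**Corollary 8 (Random networks).** *Fix a fully connected architecture of VC dimension at most $d$, with inputs encoded as $\pm1$ and a thresholded output. Consider a prior whose first-layer weights are independent, symmetric about zero, and independent of the other parameters. Draw the target from this prior. Draw a second network from the prior conditioned on fitting all inputs of length at most $k$, where $k\ge1$. At any fixed $x\neq0^n$, the two networks disagree with probability at most $8d\exp(-k^2/2|x|)$.*

So training to length $k$ extrapolates to length $k^2/(2\ln(8d/\varepsilon))$. For ReLU networks, $d$ is polynomial in the number of parameters (Bartlett et al., 2019), so model size enters only through a logarithm.

**Existing Results.** A ball of radius $k$ determines every polynomial of degree $k$. Gopalan et al. (2016) show that a ball of radius $2s$ determines every function of sensitivity $s$. These results are exact and hold for every target, but neither gives a sublinear radius even for majority functions. Kalavasis et al. (2024) prove transfer inequalities from subsets of the cube for low-degree polynomials of small influence. We know of no earlier guarantee outside the training region that covers all classes of polynomial VC dimension.

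A separate line of work orders strings by their actual length and studies automata or Transformers (Chen et al., 2025; Izzo et al., 2025; A. Yang et al., 2026; Henry et al., 2026). There the worst-case bounds depend strongly on the model and can be uncomputable. That hierarchy differs from ours, and neither set of results implies the other.

## 6 Limits of the Free Lunch

**Quantitative Limits.** One construction tests both Theorem 4 and Theorem 5.

**Theorem 9 (Lower bound).** *Let $0\le k<K\le n$ and $d\ge1$ be integers. Put $S=\{x:x_1=\dots=x_K=0\}$ and $\beta=\Pr[\operatorname{Bin}(K,\tfrac12)<(K-k)/2]$. There is a class of VC dimension at most $d$ with*

$$e_{S^{+k}}(1^n)\ge\tfrac12\big(1-\exp(-\beta d)\big).$$

*The same bound holds for a symmetric class of VC dimension at most $d+K$.*

If $d\to\infty$ and $\ln d=o(K)$, a widening of $(1-o(1))\sqrt{2K\ln d}$ is therefore necessary. For fixed $\varepsilon<1/2$ and $K\ge\log n\cdot\log d$, the widening required by Theorem 5 is optimal up to a factor $O(\sqrt{\log n})$. When $K=\Omega(n)$, it is optimal up to a constant.

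**Qualitative Limits.** Theorem 2 departs from the no-free-lunch setting of C. Yang et al. (2026) in three ways: it averages over masks, allows error, and restricts the hierarchy. None of these can be dropped. The choice of learner also matters.

**Proposition 10.** *Each of the following occurs for some symmetric class of VC dimension at most $n+1$.*

1. *Along the weight hierarchy, at every level before the last, every learner has error $1$ for some target and test distribution.*
2. *For some $f$, every learner that sees the inputs of weight at most $0.49n$ recovers $f^z$ exactly with probability $o(1)$.*
3. *Along some hierarchy, every learner has some $f$ with $N^{\bar{\mathcal X}}_{A,\varepsilon}(f)>2^{n-1}$ for all $\varepsilon<1/2$.*
4. *Given $k<n$, there is an $f$ such that, for every $z$, some hypothesis agrees with $f^z$ exactly on the inputs of weight at most $k$.*

## 7 Extended Discussions

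The retraining step also applies to sampled data, to other product spaces, and to Euclidean space. The theorems in this section do not assume that $\mathcal H$ is symmetric.

### 7.1 Sampled Data

Fully labeled levels can have superpolynomial size. If the training inputs carry a constant rate of noise, polynomially many examples suffice.

**Theorem 11 (Polynomial sample size).** *Let $Q_0$ be any distribution on $\Omega$, and let $q=2^{-T}$ for an integer $T\ge1$. Let $Q$ be the law of a draw from $Q_0$ after each bit is flipped independently with probability $q$. For $\varepsilon\in(0,1)$, put $m=\lceil(4d/\varepsilon)^{1/q}\rceil$.*

*There is a procedure that receives $z$, a point $x$, one unlabeled draw from $Q_0$, and $m$ independent draws from $Q$ labeled by $f^z$. For every $f\in\mathcal H$ and $x\in\Omega$, it predicts $f^z(x)$ with error probability at most $\varepsilon$. It makes at most $2m$ calls to an in-distribution learner, each on at most $m$ examples. If $\mathcal H$ is symmetric, it does not need $z$.*

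The sample size does not depend on $n$, although the density ratio between test and training distributions may be exponential in $n$. For fixed $q$, any polynomial-time learner with the guarantee (1) of Appendix A yields a polynomial-time procedure.

### 7.2 Product Distributions

The randomness may be placed in the training region, leaving the target arbitrary.

**Theorem 12 (One random example and its neighbors).** *Let $P$ be a product distribution on $\Sigma^n$, with $\Sigma$ finite, and let $\mathcal H\subseteq\{0,1\}^{\Sigma^n}$ have VC dimension at most $d$. There is a randomized learner that receives one point $c\sim P$ and the labels within Hamming distance $k\ge1$ of $c$. For every target in $\mathcal H$, its expected $P$-error is at most $4d\exp(-k^2/2n)$.*

### 7.3 Gaussian Inputs

In Euclidean space the threshold radius is $2\sqrt{\ln d}$, and the upper bound does not depend on the dimension. We take $\mathcal H$ countable only to avoid questions of measurability.

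**Theorem 13 (Euclidean balls).** *Let $P=\mathcal N(0,I_n)$, and let $\mathcal H$ be a countable class of measurable functions on $\mathbb R^n$ with VC dimension at most $d$. Suppose the learner receives $c\sim P$ and the labels within Euclidean distance $r>0$ of $c$. For every $\varepsilon>4d\exp(-r^2/4)$, some randomized learner has expected $P$-error at most $\varepsilon$ for every target.*

*Conversely, fix $\gamma\in(0,1)$, and let $n\ge d\to\infty$ with $r=2(1-\gamma)\sqrt{\ln d}$. For some such class, every learner has expected error at least $1/2-o(1)$ on some target.*

## 8 Conclusion

For typical targets on the cube, the class and the hierarchy can be controlled separately. It is enough that the class has small VC dimension and that the hierarchy is Lipschitz. The worst-case number of levels is then $(1+o(1))\sqrt{2n\ln d}$, and fewer are needed when the levels grow quickly.

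## A Auxiliary Results

We use two published results.

**In-distribution prediction** (Haussler et al., 1994). For every class $\mathcal H$ of VC dimension at most $d$, there is a prediction strategy $\mathsf L$ with the following property. For every $f\in\mathcal H$, every $m\ge0$, and i.i.d. points $v_0,\dots,v_m$ from any distribution,

$$\Pr\Big[\mathsf L\big((v_i,f(v_i))_{i=1}^m;\,v_0\big)\ne f(v_0)\Big]\le\frac d{m+1}.\tag{1}$$

We extend $\mathsf L$ arbitrarily to samples that no hypothesis fits.

**Moderate deviations** (Dembo and Zeitouni, 1998, Theorem 3.7.1). If $k/\sqrt K\to\infty$ and $k/K\to0$, then

$$\Pr\big[\operatorname{Bin}(K,\tfrac12)<(K-k)/2\big]=\exp\big(-(1+o(1))\,k^2/2K\big).\tag{2}$$

## B Proofs for the Sharp Threshold

**Proof of Proposition 1.** Fix $\mathcal X$ and $x$, and take an optimal rule. Given $g|_{\mathcal X}$, draw a fresh uniform mask $z'$ and run the rule on $(z',g|_{\mathcal X})$.

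Suppose $g=f^z$. Then $g=h^{z'}$, where $h=f^{z\oplus z'}$. This $h$ lies in $\mathcal H$ and is independent of $z'$. Conditioning on $h$ shows that the randomized prediction errs with probability at most $e_{\mathcal X}(x)$.

For part 1, let $A(g|_{\mathcal X})(x)$ be the more likely value of this prediction, breaking ties toward $0$. Whenever $A$ errs, the randomized prediction errs with conditional probability at least $1/2$. This gives the factor $2$.

For part 2, if $f$ is drawn from an invariant prior, then so is $f^z$. Hence the Bayes error at $x$ is at most $e_{\mathcal X}(x)$. If $p$ is the posterior probability of label $1$, a posterior sample errs with conditional probability $2p(1-p)\le2\min(p,1-p)$. Take expectations. ∎

**Lemma 14 (Retraining).** *Fix $f\in\mathcal H$, a subcube $C$, a point $x\in C$, and an integer $m\ge0$. Suppose that for each $y\in C$ we have a procedure that guesses $f^z(y)$ with error probability $\delta(y)$, taken over $z$ and all other randomness.*

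*Draw $y_1,\dots,y_m$ uniformly from $C$, independently of each other and of everything else, and obtain guesses $\ell_1,\dots,\ell_m$ for them. Then*

$$\Pr\Big[\mathsf L\big((y_i\oplus z,\ell_i)_{i=1}^m;\,x\oplus z\big)\ne f^z(x)\Big]\le\frac d{m+1}+m\operatorname{avg}_C\delta .$$

*Proof.* Consider the ideal run that uses the same points and the true labels $f(y_i\oplus z)$. By a union bound, the actual run differs from it with probability at most $m\operatorname{avg}_C\delta$.

To analyze the ideal run, condition only on the coordinates of $z$ that are fixed in $C$. This determines the subcube $C'=C\oplus z$. The other coordinates of $z$ remain uniform, so $x\oplus z$ is uniform in $C'$. Given all of $z$, the points $y_i\oplus z$ are i.i.d. uniform in $C'$. Hence, under our conditioning, all $m+1$ points are i.i.d. uniform in $C'$. They are labeled by the fixed function $f$, so (1) applies. ∎

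**Proof of Theorem 3.** Let $\bar\delta=\operatorname{avg}_Ce_{\mathcal X}$. If $\bar\delta=0$, there is nothing to prove. Otherwise apply Lemma 14 with an optimal rule at each $y\in C$ and with $m=\lfloor\sqrt{d/\bar\delta}\rfloor$. The result is a rule for $x$ that does not depend on $f$. Both $d/(m+1)$ and $m\bar\delta$ are at most $\sqrt{d\bar\delta}$. ∎

From now on, write $u=e_{\mathcal X}/(4d)$. Then $0\le u\le1$, the function $u$ vanishes on $\mathcal X$, and Theorem 3 reads

$$u(x)^2\le\operatorname{avg}_Cu\qquad\text{for every subcube }C\ni x.\tag{3}$$

**Proof of Theorem 4.** Put $w_\theta(x)=\exp(-\theta k)(\cosh\theta)^{\operatorname{dist}(x,c)}$. We show that $u\le w_\theta$ for every $\theta>0$.

First let $\theta\ge(k+1)\ln2$. If $\operatorname{dist}(x,c)\le k$, then $u(x)=0$. Otherwise,

$$w_\theta(x)\ge\exp(-\theta k)\big(\tfrac12\exp\theta\big)^{k+1}\ge1\ge u(x).$$

Next suppose $u\le w_{2\theta}$ everywhere. Given $x$ at distance $R$ from $c$, let $C$ be the smallest subcube containing both points. For uniform $y\in C$, the distance from $y$ to $c$ is $\operatorname{Bin}(R,\frac12)$. By (3),

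$$u(x)^2\le\operatorname{avg}_Cw_{2\theta}=\exp(-2\theta k)\Big(\frac{1+\cosh2\theta}2\Big)^R=w_\theta(x)^2 .$$

Every $\theta>0$ is obtained from a large value by finitely many halvings, so the first claim follows. For the second, take $\theta=k/R$ and use $\cosh\theta\le\exp(\theta^2/2)$. ∎

**Proof of Theorem 2.** Take the learner of Proposition 1, a point $c\in\mathcal X_1$, and $k=\lceil\sqrt{2n\ln(8d/\varepsilon)}\rceil$. For $t\ge k+1$ we have $\mathcal X_t\supseteq\{c\}^{+k}$. By Theorem 4, the error probability at each $x$ is at most $8d\exp(-k^2/2n)\le\varepsilon$. Average over $x\sim P$.

For the converse, fix $\gamma\in(0,1)$ and put $k=\lfloor(1-\gamma)\sqrt{2n\ln d}\rfloor$. Apply Theorem 9, proved in Appendix D, with $K=n$ and with $d'=\lfloor d/2\rfloor$ in place of $d$. The resulting symmetric class has VC dimension at most $d'+n\le d$. By (2), $\beta=d^{-(1-\gamma)^2+o(1)}$, so $\beta d'\to\infty$.

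A learner is in particular a rule that ignores $z$. So, for large $n$, every learner has some $f$ with error probability above $\varepsilon$ at $1^n$ on level $k+1$. Since $\gamma$ is arbitrary, the claim follows. ∎

## C Proofs for Size-Stratified Domain Complexity

**Proof of Lemma 7.** We use induction on $r$. The case $r=0$ is an equality.

For $r\ge1$, let $\alpha=\operatorname{avg}\psi$, and let $\psi_0,\psi_1$ be the restrictions of $\psi$ to the two values of the last coordinate. By symmetry, assume that their averages are $\alpha(1+s)$ and $\alpha(1-s)$, with $0\le s\le1$. Put $\bar\psi=(\psi_0+\psi_1)/2$. A subcube may fix the last coordinate or leave it free, so

$$M_p\psi(y,b)\ge M_p\psi_b(y)\qquad\text{and}\qquad M_p\psi(y,b)\ge(1-p)\,M_p\bar\psi(y).$$

Let $\Gamma=(1-p^2)^{-(r-1)}/\alpha$. If $s\le p$, use the first inequality for both values of $b$. The induction hypothesis gives

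$$\operatorname{avg}\frac1{M_p\psi}\le\frac\Gamma2\Big(\frac1{1+s}+\frac1{1-s}\Big)=\frac\Gamma{1-s^2}\le\frac\Gamma{1-p^2}.$$

If $s>p$, use the first inequality for $b=0$ and the second for $b=1$. This gives

$$\operatorname{avg}\frac1{M_p\psi}\le\frac\Gamma2\Big(\frac1{1+s}+\frac1{1-p}\Big)\le\frac\Gamma2\Big(\frac1{1+p}+\frac1{1-p}\Big)=\frac\Gamma{1-p^2}.\qquad∎$$

**Proof of Theorem 5.** Let $\Phi_p=1/M_p\mathbf 1_S$. This is finite because $S$ is nonempty.

*Step 1: three properties of $\Phi_p$.* A subcube that contains $x$ and meets $S$ has dimension at least $\operatorname{dist}(x,S)$. Hence

$$\Phi_{1/2}(x)\ge2^{\operatorname{dist}(x,S)}.\tag{4}$$

Taking $C=\Omega$, and using $1-p\ge4^{-p}$ for $p\le1/2$, gives

$$\Phi_p(x)\le2^{K+2np}\qquad(p\le1/2).\tag{5}$$

Now let $C$ attain the maximum defining $M_{p^2}\mathbf 1_S(x)$. Apply Lemma 7 to the restriction of $\mathbf 1_S$ to $C$. Subcubes of $C$ are also subcubes of $\Omega$, so

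$$\operatorname{avg}_C\Phi_p\le\frac1{(1-p^2)^{\dim C}\operatorname{avg}_C\mathbf 1_S}=\Phi_{p^2}(x).\tag{6}$$

*Step 2: iteration.* Put

$$B=K+k,\qquad\theta=\frac k{3B},\qquad a=\log_2\cosh\theta,\qquad p_j=2^{-2^j}.$$

Since $0<\theta\le1/3$, we have $0<a<1$. We claim that, for all $j\ge0$ and all $x$,

$$u(x)^{2^j}\le\exp(-\theta k)\,\Phi_{p_j}(x)^a.\tag{7}$$

For $j=0$, apply Theorem 4 with $c$ a point of $S$ nearest to $x$, and use (4).

Suppose (7) holds for $j$. Given $x$, take $C$ as in (6) with $p=p_j$. Then

$$u(x)^{2^{j+1}}\le(\operatorname{avg}_Cu)^{2^j}\le\operatorname{avg}_Cu^{2^j}\le\exp(-\theta k)\operatorname{avg}_C\Phi_{p_j}^{\,a}\le\exp(-\theta k)\,\Phi_{p_{j+1}}(x)^a .$$

The first three inequalities use (3), convexity, and the induction hypothesis. The last uses the concavity of $v\mapsto v^a$ and (6).

*Step 3: stopping.* Let $T\ge0$ be the least integer with $np_T\le B$. If $T\ge1$, then $2^{T-1}<\log_2(n/B)$. So in all cases $2^T\le2\log_2(2+n/B)$. By (5), $\Phi_{p_T}\le2^{3B}$, and (7) gives

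$$u(x)^{2^T}\le\exp(-\theta k)(\cosh\theta)^{3B}\le\exp\big(-\theta k+\tfrac32B\theta^2\big)=\exp\Big(-\frac{k^2}{6B}\Big).$$

Take the $2^T$-th root and multiply by $4d$. ∎

**Proof of Corollary 6.** Take $S=\mathcal X_t$, $K=\log_2(2^n/|S|)$, and $k=\lceil\lambda+\sqrt{\lambda K}\rceil$. Then $k(k-\lambda)\ge\lambda K$, that is, $k^2\ge\lambda(K+k)$. Every level from $t+k$ on contains $S^{+k}$. Since $K+k\ge1$, Theorem 5 bounds the optimal error on these levels by $\varepsilon/2$. Apply Proposition 1. ∎

**Proof of Corollary 8.** Masking the input negates some columns of the first weight matrix. So the class is symmetric and the prior is invariant. Apply part 2 of Proposition 1, and Theorem 4 with $c=0^n$. ∎

## D Proofs for the Limits

**Proof of Theorem 9.** For $v_1,\dots,v_d\in\{0,1\}^K$, let $D_i\subseteq\Omega$ consist of the points whose first $K$ coordinates are at distance less than $(K-k)/2$ from $v_i$. Each $D_i$ has density $\beta$. For independent uniform centers, the union has expected density $1-(1-\beta)^d\ge1-\exp(-\beta d)$. Fix centers that achieve at least this density.

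Let $\mathcal H$ be the span of $\mathbf 1_{D_1},\dots,\mathbf 1_{D_d}$ over $\mathbb F_2$. It has at most $2^d$ elements, so its VC dimension is at most $d$. Draw $f$ uniformly from $\mathcal H$, independently of $z$.

Fix $z$ such that $1^n\oplus z\in D_i$ for some $i$. For $y\in S^{+k}$, the points $y\oplus z$ and $1^n\oplus z$ differ in at least $K-k$ of the first $K$ coordinates. Two points of $D_i$ differ in fewer, so $y\oplus z\notin D_i$.

Therefore the involution $f\mapsto f\oplus\mathbf 1_{D_i}$ preserves the input of the rule and flips the correct answer. Every rule errs with conditional probability $1/2$. Averaging over $z$ proves the bound.

The closure of $\mathcal H$ under masks has at most $2^{d+K}$ elements, because only the first $K$ bits of a mask matter. Enlarging the class cannot decrease the optimal error. ∎

**Proof of Proposition 10.** For parts 1 and 2, take the zero function together with all indicators of single points. This class has VC dimension $1$.

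The functions $0$ and $\mathbf 1_{\{1^n\}}$ agree on every level before the last. So the learner is wrong at $1^n$ for one of them, which proves part 1.

For $f=\mathbf 1_{\{0^n\}}$, we have $f^z=\mathbf 1_{\{z\}}$. All masks with $|z|>0.49n$ give the same data, so the learner is exactly right for at most one of them. These masks have probability $1-o(1)$, which proves part 2.

For part 3, take $\mathcal H=\{0,1,x_1,1-x_1\}$, and begin by revealing $\{x_1=0\}$ one point at a time. At level $2^{n-1}$, the observed labels are a uniformly random constant, both for $f=0$ and for $f=x_1$. The label of $1^n$ equals this constant in the first case and its complement in the second. So the two error probabilities at $1^n$ sum to $1$.

For part 4, take $f=0$ together with the functions $\mathbf 1[\operatorname{dist}(\cdot,v)>k]$ for $v\in\Omega$. This class has at most $2^n+1$ elements. The hypothesis with $v=0^n$ has the stated property. ∎

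## E Proofs for the Extensions

Theorems 11 and 13 share one calculation. Put $\eta=\varepsilon/(4d)$ and $m_j=\lfloor\frac12\eta^{-2^j}\rfloor$. Suppose that

$$\delta_j\le\frac d{m_j+1}+m_j\delta_{j+1}\quad(0\le j<T),\qquad\delta_T\le4d\,\eta^{2^T}.\tag{8}$$

Downward induction gives $\delta_j\le2d\eta^{2^j}+2d\eta^{2^j}=4d\eta^{2^j}$. In particular, $\delta_0\le\varepsilon$.

**Proof of Theorem 11.** Let $c\sim Q_0$ be the unlabeled draw, independent of the labeled sample and of $z$. We define procedures $G_T,\dots,G_0$, each of which guesses $f^z(y)$ for a given point $y$.

- $G_T$ applies $\mathsf L$ to the training sample translated by $z$, and predicts at $y\oplus z$.
- For $j<T$, $G_j$ retrains as in Lemma 14, with $m_j$ points labeled by $G_{j+1}$. It uses $C=\Omega$ when $j=0$. When $j\ge1$, it uses the smallest subcube containing $c$ and $y$.

Let $Y_0=x$, and let $Y_{j+1}$ be uniform in the subcube that $G_j$ uses at $Y_j$. For $j\ge1$ and given $c$, the bits of $Y_j\oplus c$ are independent and equal $1$ with probability $2^{-j}$. Hence $Y_T\sim Q$, independently of $z$ and the sample.

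Let $\delta_j$ be the probability that $G_j$ errs at $Y_j$. Applying (1) conditionally on $z$ gives $\delta_T\le d/(m+1)\le d\eta^{2^T}$. Applying Lemma 14 for fixed $c$ and $Y_j$, and then averaging, gives the rest of (8). So $G_0$ errs at $x$ with probability at most $\varepsilon$.

The number of calls to $\mathsf L$ is

$$\sum_{j=0}^T\prod_{i<j}m_i\le\sum_{j=0}^T2^{-j}\eta^{-2^j}\le2m,$$

and each $m_j$ is at most $m$. For a symmetric class, supply a fresh mask as in the proof of Proposition 1. ∎

**Proof of Theorem 12.** Let $x\sim P$ be the test point, independent of $c$. The learner draws a uniform $z\in\{0,1\}^n$ and defines $\pi:\{0,1\}^n\to\Sigma^n$ by

$$\pi(y)_i=\begin{cases}c_i&\text{if }y_i=z_i,\\x_i&\text{otherwise.}\end{cases}$$

The map $\pi$ is determined by the pair $(\pi(0^n),\pi(1^n))$. This pair is obtained from $(c,x)$ by swapping the coordinates where $z_i=1$. Since $P$ is a product distribution, the pair has law $P\otimes P$ for every $z$. So $\pi$ is independent of $z$.

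Condition on $\pi$. The class $\{h\circ\pi:h\in\mathcal H\}$ has VC dimension at most $d$. The point $\pi(y\oplus z)$ is within distance $|y|$ of $c$, so the learner knows $(f\circ\pi)^z$ on $\{0^n\}^{+k}$. Also, $(f\circ\pi)^z(1^n)=f(x)$. The learner uses the optimal rule for this class, and Theorem 4 with $R=n$ gives the bound. ∎

**Proof of Theorem 13.** Fix $T$, to be chosen below. The procedure $G_T$ returns the observed label of $y$ if $\|y-c\|\le r$, and returns $0$ otherwise. For $j<T$, the procedure $G_j$ at $y$ draws $m_j$ independent points from

$$\mathcal N\big(\tfrac{c+y}2,\ 2^{-j-1}I_n\big).$$

It labels them using $G_{j+1}$ and applies $\mathsf L$ at $y$.

Let $Y_0\sim P$ be independent of $c$, and let $Y_{j+1}$ be one such draw at $y=Y_j$. By induction, $c$ and $Y_j$ are jointly Gaussian, each is standard, and their cross-covariance is $(1-2^{-j})I_n$.

It follows that $(Y_j-c)/2\sim\mathcal N(0,2^{-j-1}I_n)$ is independent of the midpoint $(c+Y_j)/2$. Given only the midpoint, $Y_j$ and the $m_j$ sampled points are therefore i.i.d. Let $\delta_j$ be the probability that $G_j$ errs at $Y_j$. Comparing with the ideal run, as in Lemma 14, gives $\delta_j\le d/(m_j+1)+m_j\delta_{j+1}$.

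Since $\eta>\exp(-r^2/4)$, there is an $s\in(0,1/2)$ with $\exp(-sr^2/2)<\eta$. Then

$$\delta_T\le\Pr\big[\chi^2_n>2^{T-1}r^2\big]\le(1-2s)^{-n/2}\exp\big(-s\,2^{T-1}r^2\big).$$

For large $T$, this is at most $4d\eta^{2^T}$. So (8) holds and $\delta_0\le\varepsilon$.

For the converse, take the $\mathbb F_2$-span of the functions $\mathbf 1[y_i>r/2]$ for $i\le d$, and draw the target uniformly from it. Suppose some $i\le d$ has $c_i<-r/2$ and $x_i>r/2$. Adding the $i$-th function then preserves all observed labels and flips the label of $x$. So the error is at least $\frac12(1-(1-\tau^2)^d)$, where $\tau=\Pr[\mathcal N(0,1)>r/2]$. Finally, $\tau^2=d^{-(1-\gamma)^2+o(1)}$, so $d\tau^2\to\infty$. ∎

## F Limitations and Scope

All results assume noiseless labels from a target in the class. The hierarchy and the test distribution must be chosen independently of the mask. Architectures that share token embeddings across positions are generally not symmetric. For them, our results concern a randomly placed training region and do not bound the usual training length.

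The learner of Theorem 2 is information-theoretic. We prove polynomial sample and oracle complexity only for a constant noise rate (Theorem 11). We do not know whether the factor $\log n$ in Theorem 5 can be removed.
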